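# Gram-Schmidt Residuals for Conditional Covariance: A Proof of the Allen–O'Donnell Conjecture on Trees

Claude

*Autonomous unpublished manuscript*

**Abstract**—How much dependence survives conditioning is a basic question in rounding algorithms and in inference. Allen and O'Donnell conjectured that for any information flow tree with $d$ leaves, the absolute covariance of two leaves, conditioned on all other leaves, is $O(1/d)$ on average. They proved this for caterpillars. We prove it for all trees, with the exact constant: the sum over all pairs is at most $\lfloor d/2\rfloor$, and this value is attained for every $d$. The bound holds for every binary totally positive distribution, and hence for the visible spins of a ferromagnet on any graph, at any temperature and with any external fields. It also holds for conditional mutual information. The proof adapts the alternative covariance matrices of Yaghooti, Raviv, and Sinopoli. We orthogonalize each feature against all nonlinear functions of the others, and show that the covariance matrix of the normalized residuals behaves like a Gaussian precision matrix.

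## I. Introduction

Conditioning on some coordinates of a random vector is a standard way to make the remaining ones nearly independent. It underlies the rounding of convex relaxation hierarchies [3]–[5] and the pinning method in statistical inference [6]. For a random vector $X=(X_1,\ldots,X_d)$ over $\{\pm1\}^d$ and $0\le t\le d-2$, its effect is measured by

$$
c_t(X)\triangleq\operatorname*{avg}_{\mathcal S\subseteq[d],\ |\mathcal S|=t}\ \ \operatorname*{avg}_{u,v\notin\mathcal S,\ u\ne v}\ \mathbb E\,\big|\operatorname{Cov}(X_u,X_v\mid X_{\mathcal S})\big|.
$$

For every $\epsilon>0$ and all sufficiently large $d$, some $t=O(1/\epsilon^2)$ satisfies $c_t(X)\le\epsilon$ [3]–[5]. Allen and O'Donnell [2], together with Zhou, conjectured that $t=O(1/\epsilon)$ suffices. As a test case, [2] proposed *information flow trees*, in which a uniform bit is broadcast along a tree of binary symmetric channels. For these they made a stronger conjecture, in which all leaves but two are observed.

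**Conjecture** (Allen and O'Donnell [2]). *If $X_1,\ldots,X_d$ are the leaves of an information flow tree, then $c_{d-2}(X)=O(1/d)$, with a universal constant.*

They proved it for caterpillars, which are trees whose internal vertices form a path. The conjecture for arbitrary distributions was later refuted by Jain, Koehler, and Risteski [7], using a spin glass. That counterexample does not concern trees, and we know of no progress on the tree conjecture beyond caterpillars. This paper proves it in full.

Our starting point is an idea of Yaghooti, Raviv, and Sinopoli [1], developed for feature extraction and selection. They apply the Gram-Schmidt (GS) process to nonlinear functions of the features chosen so far, and subtract from the data its projection on these functions. They then study the spectrum of the covariance matrix of the residual. For binary data and the family of all multilinear monomials, this *alternative covariance matrix* is $\mathbb E\operatorname{Cov}(X\mid X_{\mathcal S})$, where $\mathcal S$ is the chosen set.

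In the conjecture, each pair has its own conditioning set, so the quantities of interest belong to $\binom d2$ different matrices of this kind. We control them by a single matrix, through two changes to the construction. First, every feature is orthogonalized against the functions of *all* other features. Second, every residual is divided by its *conditional* standard deviation. The resulting covariance matrix $\Gamma$ has unit diagonal. For trees, after a change of signs, each off-diagonal entry of $-\Gamma$ dominates the corresponding conditional covariance. The conjecture then follows because $\Gamma$ is positive semidefinite.

*Remark 1:* The only property of trees that we use is multivariate total positivity (MTP$_2$). It makes conditional covariances nonnegative, so one may try to bound their sum by the conditional variance of $\sum_uX_u$. Estimating that sum from the observed coordinates gives a bound of order $1/t+1/(d-t)$. This is uninformative at $t=d-2$, the case of the conjecture.

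### A. Our contributions

- We prove the conjecture for all trees, with the optimal constant for every $d$. The result extends to asymmetric channels and to all binary MTP$_2$ distributions, and has an operator norm form (Section III).
- We prove the same bounds for conditional mutual information, and deduce a dimension-free estimate for the information lost per coordinate under erasures (Section IV).
- We show that after conditioning on $t$ random features of such a distribution, $k$ further random features are within expected total variation $O(k^2/t)$ of being independent. The general bound is $O(k/\sqrt t)$ (Section V).
- We extend the covariance bound to finite ordered alphabets (Section VI).
- We show that the binary covariance bound is tight in three different regimes (Section VIII).

## II. Notations and Preliminaries

### A. Notations

Let $[d]=\{1,\ldots,d\}$, and let $P$ be the probability mass function of $X$. We write $X_{-u}$ and $X_{-uv}$ for $X$ with the indicated coordinates deleted. For $\mathbf x\in\{\pm1\}^d$, the vector $\mathbf x^u$ is $\mathbf x$ with coordinate $u$ negated. Entropies are in bits, and $\|\cdot\|$ is the Euclidean norm or the operator norm. We study the symmetric matrices $C$ and $M$ with zero diagonal and entries

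$$
C_{uv}\triangleq\mathbb E\,\big|\operatorname{Cov}(X_u,X_v\mid X_{-uv})\big|,\qquad M_{uv}\triangleq I(X_u;X_v\mid X_{-uv}).
$$

**Definition 1.** A nonnegative function $P$ on a product of finite subsets of $\mathbb R$ is *MTP$_2$* if

$$
P(\mathbf x\vee\mathbf y)P(\mathbf x\wedge\mathbf y)\ge P(\mathbf x)P(\mathbf y)\quad\text{for all }\mathbf x,\mathbf y,
$$

where $\vee$ and $\wedge$ are the coordinatewise maximum and minimum. A random vector is MTP$_2$ if its mass function is. A vector $X$ over $\{\pm1\}^d$ is *signed MTP$_2$* if $(s_1X_1,\ldots,s_dX_d)$ is MTP$_2$ for some fixed signs $s_u$.

This is the lattice condition of [9], and zero probabilities are allowed. Products of MTP$_2$ functions are clearly MTP$_2$. We use the classical fact that *every marginal of an MTP$_2$ distribution is MTP$_2$*, a consequence of the four functions theorem [10], [11].

**Definition 2.** A *binary Markov tree* assigns a $\pm1$ variable to each vertex of a finite rooted tree. The root has an arbitrary distribution. Every other variable is obtained from its parent through a binary channel, and the channels act independently and may differ between edges. In an *information flow tree*, the root is uniform and each edge $e$ multiplies its input by an independent sign of mean $\rho_e\in[-1,1]$.

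**Lemma 1.** *Every subvector of a binary Markov tree is signed MTP$_2$. Every subvector of an Ising model $P(\mathbf x)\propto\exp(\sum_{u<v}J_{uv}x_ux_v+\sum_uh_ux_u)$ with all $J_{uv}\ge0$ is MTP$_2$.*

*Proof:* A nonnegative function of two binary coordinates is MTP$_2$ exactly when its $2\times2$ matrix has nonnegative determinant. Visit the tree from the root downward, and negate the variable at a vertex whenever its incoming channel has negative determinant. This exchanges the columns of that channel and affects no edge visited earlier. The resulting joint mass function is a product of MTP$_2$ factors, as is that of the Ising model. Now take marginals. ∎

*Example 1:* Some hypothesis is necessary. Let $X$ be uniform on $\{\mathbf x:\prod_ux_u=1\}$. Given $X_{-uv}$, the bit $X_u$ is uniform and determines $X_v$, so $C_{uv}=M_{uv}=1$ for every pair. This distribution arises on a caterpillar with *four* hidden states. Take $B_0=B_d=1$ and independent uniform signs $B_1,\ldots,B_{d-1}$. Let the $j$th hidden state be $(B_{j-1},B_j)$, and let its leaf be $X_j=B_{j-1}B_j$.

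### B. Leave-One-Out Gram-Schmidt Orthogonalization

Assume for the moment that $P$ is strictly positive. Algorithm 1 defines our alternative covariance matrix. We use it only as a proof device, so its running time plays no role.

> **Algorithm 1:** Gram-Schmidt Precision (GSP)
>
> **Input:** A random vector $X$ over $\{\pm1\}^d$.
>
> **For** $u=1,\ldots,d$:
>
> 1. Apply the GS process in $\mathcal L^2(P)$ to all multilinear monomials in $X_{-u}$, including the constant. Call the resulting orthonormal family $\hat{\mathcal F}_u$.
> 2. Set $r_u\leftarrow X_u-\sum_{f\in\hat{\mathcal F}_u}\mathbb E[X_uf]f$.
> 3. Set $\sigma_u^2\leftarrow\sum_{f\in\hat{\mathcal F}_u}\mathbb E[r_u^2f]f$.
> 4. Set $e_u\leftarrow r_u/\sigma_u$.
>
> **Output:** The matrix $\Gamma=(\mathbb E[e_ue_v])_{u,v\in[d]}$.

The monomials span all functions of $X_{-u}$. Hence $r_u=X_u-\mathbb E[X_u\mid X_{-u}]$ and $\sigma_u^2=\operatorname{Var}(X_u\mid X_{-u})$.

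Let $p=\Pr(X_u=1\mid X_{-u})$. Then $\sigma_u=2\sqrt{p(1-p)}$, and $r_u$ equals $2(1-p)$ when $X_u=1$ and $-2p$ when $X_u=-1$. Therefore $e_u(\mathbf x)=x_u\sqrt{P(\mathbf x^u)/P(\mathbf x)}$, and

$$
\Gamma_{uv}=\sum_{\mathbf x\in\{\pm1\}^d}x_ux_v\sqrt{P(\mathbf x^u)P(\mathbf x^v)}.\tag{1}
$$

This expression involves no division. **From now on $P$ is arbitrary, and (1) is the definition of $\Gamma$.** Note that $\Gamma_{uu}=1$.

*Example 2:* Let $X_1,X_2$ be uniform signs with correlation $\rho$. The unnormalized residuals satisfy $\mathbb E[r_1r_2]=-\rho(1-\rho^2)$, which vanishes as the dependence becomes perfect. In contrast, (1) gives $\Gamma_{12}=-\rho$. Normalization keeps strongly dependent pairs visible.

## III. The Gram-Schmidt Precision (GSP) Bound

Our main result is the following.

**Theorem 1.** *Let $X$ be a signed MTP$_2$ vector over $\{\pm1\}^d$. Then:*

*(a) Every $\mathcal S\subseteq[d]$ satisfies $\sum_{u,v\in\mathcal S,\ u<v}C_{uv}\le\lfloor|\mathcal S|/2\rfloor$.*

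*(b) $\|C\|\le1$.*

The proof requires two lemmas. The first holds for every distribution. It says more than positive semidefiniteness, and the additional information gives the exact constant when $|\mathcal S|$ is odd.

**Lemma 2.** *For every distribution $P$ on $\{\pm1\}^d$, there is a random vector $W$ over $\{\pm1\}^d$ such that $\Gamma=\mathbb E[WW^\intercal]$.*

The second lemma identifies the entries of $K\triangleq I-\Gamma$. Fix $u\ne v$ and a value $\mathbf y$ of $X_{-uv}$. Write $p_{++},p_{+-},p_{-+},p_{--}$ for the four probabilities $\Pr(X_u=\pm1,\ X_v=\pm1,\ X_{-uv}=\mathbf y)$. Let $s(\mathbf y)$ be their sum, and let

$$
\kappa(\mathbf y)\triangleq2\left(\sqrt{p_{++}p_{--}}-\sqrt{p_{+-}p_{-+}}\right).
$$

**Lemma 3.** *For $u\ne v$:*

*(a) $K_{uv}=\sum_{\mathbf y}\kappa(\mathbf y)$.*

*(b) If $X$ is MTP$_2$, then every $\kappa(\mathbf y)$ is nonnegative and $C_{uv}\le K_{uv}$.*

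*Proof of Lemma 2:* Consider the complex functions on $\{\pm1\}^d$, with inner product $\langle g,h\rangle=\sum_{\mathbf x}g(\mathbf x)\overline{h(\mathbf x)}$. Define

$$
(T_ug)(\mathbf x)=\mathrm i\,x_u\,g(\mathbf x^u),\qquad \mathrm i=\sqrt{-1}.
$$

Each $T_u$ is an isometry and satisfies $T_u^2=I$, so it is self-adjoint. Operators with different indices commute. Hence

$$
\Pi_{\mathbf w}=\prod_{u=1}^d\frac{I+w_uT_u}{2},\qquad\mathbf w\in\{\pm1\}^d,
$$

are mutually orthogonal projections that sum to the identity, and $T_u=\sum_{\mathbf w}w_u\Pi_{\mathbf w}$.

The function $\psi=\sqrt P$ has norm one, so $\Pr(W=\mathbf w)=\|\Pi_{\mathbf w}\psi\|^2$ defines a distribution. By orthogonality and (1),

$$
\mathbb E[W_uW_v]=\sum_{\mathbf w}w_uw_v\|\Pi_{\mathbf w}\psi\|^2=\langle T_u\psi,T_v\psi\rangle=\Gamma_{uv}.\qquad∎
$$

*Proof of Lemma 3(a):* Group the terms of (1) by $\mathbf y=\mathbf x_{-uv}$. Each of the two points with $x_u=x_v$ contributes $\sqrt{p_{+-}p_{-+}}$. Each of the two points with $x_u\ne x_v$ contributes $-\sqrt{p_{++}p_{--}}$. The four terms sum to $-\kappa(\mathbf y)$. ∎

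*Proof of Lemma 3(b):* The MTP$_2$ condition gives $p_{++}p_{--}\ge p_{+-}p_{-+}$, so $\kappa(\mathbf y)\ge0$. If $s(\mathbf y)>0$, then

$$
\operatorname{Cov}(X_u,X_v\mid X_{-uv}=\mathbf y)=\frac{4(p_{++}p_{--}-p_{+-}p_{-+})}{s(\mathbf y)^2}\ge0.
$$

Factoring the numerator as a difference of squares gives

$$
s(\mathbf y)\operatorname{Cov}(X_u,X_v\mid X_{-uv}=\mathbf y)=\kappa(\mathbf y)\cdot\frac{2\sqrt{p_{++}p_{--}}+2\sqrt{p_{+-}p_{-+}}}{s(\mathbf y)}\le\kappa(\mathbf y),
$$

where the last step is the inequality of arithmetic and geometric means. Sum over $\mathbf y$ and apply part (a). ∎

*Proof of Theorem 1:* Negating coordinates does not change $C$, so assume that $X$ is MTP$_2$. By Lemma 3, we have $0\le C_{uv}\le K_{uv}$ for all $u,v$. By Lemma 2,

$$
|\mathcal S|-2\sum_{u,v\in\mathcal S,\ u<v}K_{uv}=\sum_{u,v\in\mathcal S}\Gamma_{uv}=\mathbb E\Big[\Big(\sum_{u\in\mathcal S}W_u\Big)^2\Big].
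$$

The right side is nonnegative, and is at least $1$ when $|\mathcal S|$ is odd. This proves (a).

For (b), let $\mathbf a\in\mathbb R^d$, and let $|\mathbf a|$ be its entrywise absolute value. Since $\Gamma$ is positive semidefinite,

$$
|\mathbf a^\intercal C\mathbf a|\le|\mathbf a|^\intercal K|\mathbf a|=\|\mathbf a\|^2-|\mathbf a|^\intercal\Gamma|\mathbf a|\le\|\mathbf a\|^2.\qquad∎
$$

The conjecture is the case $t=d-2$ of the next statement.

**Corollary 1.** *Let $X$ be a signed MTP$_2$ vector over $\{\pm1\}^d$, such as the vector of leaves of an information flow tree. Then*

$$
c_t(X)\le\frac1{t+1}\qquad\text{for every }0\le t\le d-2.
$$

*Proof:* Trees are covered by Lemma 1. Generate the set and the pair in the definition of $c_t$ as follows. Choose a uniform set $\mathcal U$ of size $t+2$, choose a uniform pair $\{u,v\}\subseteq\mathcal U$, and put $\mathcal S=\mathcal U\setminus\{u,v\}$. The marginal $X_{\mathcal U}$ is signed MTP$_2$. By Theorem 1(a), the average over pairs in $\mathcal U$ is at most $\frac{t+2}{2}\big/\binom{t+2}{2}=\frac1{t+1}$. ∎

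The theorem also shows that strong conditional dependencies form a sparse graph, however many hidden variables have been summed out.

**Corollary 2.** *For $X$ as in Theorem 1 and $\tau>0$, join $u$ and $v$ by an edge if $C_{uv}\ge\tau$. Every set $\mathcal S$ spans at most $|\mathcal S|/(2\tau)$ edges, and every vertex has degree at most $1/\tau^2$.*

*Proof:* The first claim follows from Theorem 1(a). The second follows from $\sum_vC_{uv}^2\le\|C\|^2\le1$. ∎

*Remark 2:* For MTP$_2$ data, Lemma 3 shows that $\Gamma_{uv}=0$ exactly when every $\kappa(\mathbf y)$ vanishes, that is, when $X_u$ and $X_v$ are independent given $X_{-uv}$. Thus $\Gamma$ is positive semidefinite, its off-diagonal entries are nonpositive, and its zeros record conditional independence. The precision matrix of an MTP$_2$ Gaussian has the same three properties, which explains the name.

## IV. Information-Theoretic Guarantees

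The matrix $\Gamma$ also controls conditional mutual information, with no loss in the constant.

**Theorem 2.** *Both parts of Theorem 1 hold with $M$ in place of $C$.*

We use the following case of Holevo's bound [14]. *If $(U,V)$ has mass function $p$ on a finite product set and $\Psi=(\sqrt{p(a,b)})_{a,b}$, then $I(U;V)$ is at most the Shannon entropy of the eigenvalues of $\Psi^\intercal\Psi$.* It is obtained by taking the normalized rows of $\Psi$ as an ensemble of pure states and measuring in the standard basis.

*Proof of Theorem 2:* We may again assume that $X$ is MTP$_2$. Fix $u\ne v$ and $\mathbf y$ with $s(\mathbf y)>0$, and form $\Psi$ from the conditional law of $(X_u,X_v)$. The matrix $\Psi^\intercal\Psi$ has trace one. Its eigenvalues $\lambda$ and $1-\lambda$ satisfy

$$
2\sqrt{\lambda(1-\lambda)}=2|\det\Psi|=\kappa(\mathbf y)/s(\mathbf y).
$$

Holevo's bound and the standard estimate $h_b(\lambda)\le2\sqrt{\lambda(1-\lambda)}$ for the binary entropy function give

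$$
s(\mathbf y)\,I(X_u;X_v\mid X_{-uv}=\mathbf y)\le\kappa(\mathbf y).
$$

Summing over $\mathbf y$ yields $0\le M_{uv}\le K_{uv}$. These inequalities are all that the proof of Theorem 1 used about $C$. ∎

As an application, erase each coordinate independently with probability $\delta$, and let $\mathcal T$ be the set that remains. The information lost is $g(\delta)\triangleq\mathbb E_{\mathcal T}H(X\mid X_{\mathcal T})$. Its derivative at zero is the *erasure entropy* $H^-(X)\triangleq\sum_uH(X_u\mid X_{-u})$ of [15].

**Corollary 3.** *For a signed MTP$_2$ vector over $\{\pm1\}^d$ and $0\le\delta<1$,*

$$
0\le g''(\delta)\le\frac d{1-\delta}\qquad\text{and}\qquad0\le g(\delta)-\delta H^-(X)\le d\delta^2.
$$

*Proof:* We have $g=H(X)-\mathbb E_{\mathcal T}H(X_{\mathcal T})$, which is affine in the erasure probability of each coordinate separately. Differentiating coordinate by coordinate gives

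$$
g'(\delta)=\sum_u\mathbb E_{\mathcal T}H(X_u\mid X_{\mathcal T\setminus\{u\}}),\qquad
g''(\delta)=\sum_{u\ne v}\mathbb E_{\mathcal T}I(X_u;X_v\mid X_{\mathcal T\setminus\{u,v\}}),
$$

where the second sum is over ordered pairs. The event $\{u,v\}\subseteq\mathcal T$ has probability $(1-\delta)^2$ and is independent of $\mathcal T\setminus\{u,v\}$. Applying Theorem 2 to each marginal $X_{\mathcal T}$, we obtain

$$
(1-\delta)^2g''(\delta)=\mathbb E_{\mathcal T}\sum_{u,v\in\mathcal T,\ u\ne v}I(X_u;X_v\mid X_{\mathcal T\setminus\{u,v\}})\le\mathbb E|\mathcal T|=(1-\delta)d.
$$

For the second claim, integrate twice. Use $g(0)=0$, $g'(0)=H^-(X)$, and

$$
\delta+(1-\delta)\ln(1-\delta)=\sum_{k\ge2}\frac{\delta^k}{k(k-1)}\le\delta^2.\qquad∎
$$

Thus $g'/d$, the EXIT function of $X$, is Lipschitz away from $\delta=1$, uniformly in $d$. The abrupt erasure thresholds of good error-correcting codes cannot occur for these distributions.

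## V. Approximation by Product Distributions

Correlation rounding for constraints of arity $k$ requires $k$ variables at a time to be nearly independent. For arbitrary binary distributions, conditioning on a suitable set of at most $t$ features achieves average total variation $O(k/\sqrt t)$ [7], [16]. Corollary 1 holds for every number of conditioned features, and this allows us to square that bound.

**Theorem 3.** *Let $X$ be a signed MTP$_2$ vector over $\{\pm1\}^d$, and let $t+k\le d$. Choose a uniform set $\mathcal S$ of size $t$ and uniform distinct indices $u_1,\ldots,u_k\notin\mathcal S$. Then*

$$
\mathbb E\,\mathrm{TV}\Big(P_{X_{u_1},\ldots,X_{u_k}\mid X_{\mathcal S}},\ \prod_{i=1}^kP_{X_{u_i}\mid X_{\mathcal S}}\Big)\le\frac{k(k-1)}{4(t+1)}.
$$

The proof uses an elementary identity, which expresses a conditional covariance as the effect of one feature on the prediction of another.

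**Lemma 4.** *For any $X$ over $\{\pm1\}^d$ and any distinct $u,v\notin\mathcal S$,*

$$
\mathbb E\,\big|\mathbb E[X_u\mid X_{\mathcal S},X_v]-\mathbb E[X_u\mid X_{\mathcal S}]\big|=\mathbb E\,\big|\operatorname{Cov}(X_u,X_v\mid X_{\mathcal S})\big|.
$$

*Proof:* Condition on $X_{\mathcal S}$ throughout, and let $m=\mathbb EX_v$. If $|m|=1$, both sides vanish. Otherwise, since every function of $X_v$ is affine,

$$
\mathbb E[X_u\mid X_v]-\mathbb EX_u=\frac{\operatorname{Cov}(X_u,X_v)}{1-m^2}(X_v-m).
$$

The claim follows from $\mathbb E|X_v-m|=1-m^2$. ∎

*Proof of Theorem 3:* Let $\mathcal S_j=\mathcal S\cup\{u_1,\ldots,u_j\}$. Given $X_{\mathcal S}$, let $Q_i$ be the law in which the first $i$ variables have their true joint distribution, and the others are drawn independently from their marginals. The two laws in the theorem are $Q_k$ and $Q_1$. By telescoping and Lemma 4,

$$
\begin{aligned}
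\mathbb E\,\mathrm{TV}(Q_i,Q_{i-1})&=\tfrac12\,\mathbb E\,\big|\mathbb E[X_{u_i}\mid X_{\mathcal S_{i-1}}]-\mathbb E[X_{u_i}\mid X_{\mathcal S}]\big|\\
&\le\tfrac12\sum_{j=1}^{i-1}\mathbb E\,\big|\operatorname{Cov}(X_{u_i},X_{u_j}\mid X_{\mathcal S_{j-1}})\big|
=\tfrac12\sum_{j=1}^{i-1}c_{t+j-1}(X).
\end{aligned}
$$

By Corollary 1, this is at most $(i-1)/(2(t+1))$. Sum over $i=2,\ldots,k$. ∎

*Remark 3:* By Lemma 4, $C_{uv}$ is the mean absolute change in the optimal predictor of $X_u$ when feature $v$ is withheld. Theorem 1 therefore says that these importance scores sum to at most $1$, on average over the target $u$.

## VI. Larger Ordered Alphabets

In the results above, only the observed variables need to be binary. Hidden variables may range over any finite ordered sets, provided that the joint law is MTP$_2$. Larger observed alphabets can be handled at a cost that does not depend on $d$.

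**Theorem 4.** *Let $X$ be MTP$_2$, and suppose that each $X_u$ takes at most $q$ values, all in $[-1,1]$. Then*

$$
\|C\|\le\frac{q^2}{4}\qquad\text{and}\qquad c_t(X)\le\frac{q^2}{4(t+1)}\quad\text{for every }0\le t\le d-2.
$$

The argument follows that of Theorem 1, and appears in Appendix A.

## VII. Literature Review

Decorrelation by conditioning was developed for inference by Montanari [6], and for rounding by Barak, Raghavendra, and Steurer [3], Guruswami and Sinop [4], and Raghavendra and Tan [5]. The usual proof tracks a variance or an entropy, which drops at each step by an amount comparable to at least the *square* of the average covariance. This gives the rate $t^{-1/2}$, which is optimal in general [7]. The closest earlier result to ours is the caterpillar theorem of Allen and O'Donnell [2]. Theorem 1 removes the restriction on the tree and determines the constant.

Heidari *et al.* [8] applied the GS process to the multilinear monomials of dependent features. Yaghooti, Raviv, and Sinopoli [1] allowed general function families and made the residual covariance matrix the main object of study, which is the viewpoint we take from them. For independent features, our $e_u$ is the usual degree-one biased Fourier character [17].

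The Gaussian counterpart of Theorem 1(b) is classical. A nondegenerate Gaussian is MTP$_2$ exactly when its precision matrix has nonpositive off-diagonal entries [12]. Its matrix of partial correlations then has norm less than one, a case of walk-summability [13]. Our passage from positive semidefiniteness to a norm bound is the same argument. For binary data, the zeros of the inverse covariance matrix do not in general record conditional independence, and Loh and Wainwright [18] restore this property by adding higher-order monomials. The matrix $\Gamma$ is a $d\times d$ substitute under MTP$_2$. Binary MTP$_2$ models are studied in [19], and ferromagnets with hidden variables are learned by greedy feature selection in [20], [21].

The expressions in Section III also occur in quantum information. Regard $\sqrt P$ as a state of $d$ qubits. Then $T_u$ is a Pauli $Y$ operator up to sign, and $|\kappa(\mathbf y)|/s(\mathbf y)$ is the concurrence [22] of two qubits after the others are measured. Verstraete, Popp, and Cirac [23] bounded localizable entanglement from below by two-point correlations. Lin *et al.* [24] studied upper bounds of this kind for states with nonnegative amplitudes. In that language, Lemma 3 says that total positivity makes the average concurrence *equal* to minus the $YY$ correlation, for all pairs at once.

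## VIII. Tightness of the Bounds

### A. Trees with Any Number of Leaves

Split the leaves into $\lfloor d/2\rfloor$ pairs, with one leaf left over if $d$ is odd. Attach each pair to its own parent by edges with $\rho_e=1$. Join these parents and the leftover leaf into a tree by edges with $\rho_e=0$.

Paired leaves are equal and uniform, and are independent of all other leaves. Hence $C_{uv}=M_{uv}=1$ for each such pair. It follows that the maximum of $\sum_{u<v}C_{uv}$ over information flow trees with $d\ge2$ leaves is exactly $\lfloor d/2\rfloor$. The same holds for $M$.

### B. Conditioning on Few Features

The constant in Corollary 1 is asymptotically optimal even when $d$ is much larger than $t$. Draw $\theta\sim\operatorname{Beta}(\alpha,\alpha)$. Given $\theta$, let the features be independent, with $\Pr(X_u=1\mid\theta)=\theta$.

A vector with $j$ positive entries has probability $\mathbb E[\theta^j(1-\theta)^{d-j}]$. This is log-convex in $j$ by the Cauchy–Schwarz inequality, so $X$ is MTP$_2$. The beta posterior formula gives

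$$
c_t(X)=4\,\mathbb E\operatorname{Var}(\theta\mid X_1,\ldots,X_t)=\frac{2\alpha}{(2\alpha+1)(2\alpha+t)}.
$$

For $t\ge1$ and $\alpha=\sqrt t/2$, this equals $(\sqrt t+1)^{-2}$ for every $d\ge t+2$.

### C. Many Weak Dependencies

Let $A$ be any symmetric $r\times r$ matrix with nonnegative entries and $\|A\|<1$. We show that $A$ arises as a limiting block pattern of $C$, so the norm bound is the only constraint on such patterns.

Take $r$ groups of $m$ features each. Let $\boldsymbol\mu(\mathbf x)\in\mathbb R^r$ be the vector of group averages, and set

$$
P(\mathbf x)\propto\exp\big(\tfrac m2\,\boldsymbol\mu^\intercal A\boldsymbol\mu\big).
$$

This is a ferromagnetic Ising model. Under the uniform law, the exponential has mean at least $1$ by Jensen's inequality. For $\|A\|<\beta<1$, the sub-Gaussian bound for sums of signs then gives

$$
\mathbb E_P\,e^{(\beta-\|A\|)m\|\boldsymbol\mu\|^2/2}\le\mathbb E_{\mathrm{unif}}\,e^{\beta m\|\boldsymbol\mu\|^2/2}\le(1-\beta)^{-r/2}.
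$$

Thus $\boldsymbol\mu\to0$ in probability as $m\to\infty$.

Let $u\ne v$ lie in groups $i$ and $j$. Their conditional law is $Z^{-1}\exp(Jx_ux_v+h_ux_u+h_vx_v)$, where $J=A_{ij}/m$ and $h_u,h_v=O(\|\boldsymbol\mu\|+1/m)$. Its covariance is $8\sinh(2J)/Z^2$. Since $Z\ge4$ and $Z\to4$ in probability, bounded convergence gives $mC_{uv}\to A_{ij}$.

## IX. Discussion and Future Work

The tree conjecture holds because binary trees are totally positive after a change of signs. Their shape plays no further role. In particular, the bounds apply to any finite set of sites in an Ising ferromagnet at or below its critical temperature, where the unconditional covariance matrix has unbounded norm.

We leave three questions open. First, we do not know whether the factor $q^2$ in Theorem 4 can be replaced by a constant. Second, the conjecture holds for trees with two hidden states and fails with four (Example 1), and we do not know the answer for three states with arbitrary channels. Third, Remark 3 suggests that a typical feature of a binary MTP$_2$ vector might be predicted almost optimally from a number of other features that does not depend on $d$. If so, selection procedures such as those of [1], [8] might be analyzed on these distributions without a sparsity assumption.

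## Appendix A: Proof of Theorem 4

Let $\mathcal X_u$ be the alphabet of $X_u$. Let $\psi=\sqrt P$ on $\prod_u\mathcal X_u$, with the counting inner product. Define

$$
\varphi_u(\mathbf x)=\sum_{a\in\mathcal X_u}(x_u-a)\,\psi(\mathbf x^{u\leftarrow a}),
$$

where $\mathbf x^{u\leftarrow a}$ is $\mathbf x$ with coordinate $u$ replaced by $a$. This applies the real skew-symmetric matrix $(a-a')_{a,a'\in\mathcal X_u}$ to coordinate $u$ of $\psi$. The nonzero singular values of such a matrix come in equal pairs. Its squared operator norm is therefore at most

$$
\frac12\sum_{a,a'}(a-a')^2=|\mathcal X_u|\sum_aa^2-\Big(\sum_aa\Big)^2\le q^2.
$$

Hence $\|\varphi_u\|^2\le q^2$.

Fix $u\ne v$ and a value $\mathbf y$ of $X_{-uv}$ with probability $s>0$. Write $\psi_{ab}$ for the value of $\psi$ at $(x_u,x_v,\mathbf x_{-uv})=(a,b,\mathbf y)$. For a rectangle $R=(a<a',\ b<b')$, put

$$
\omega_R=(a'-a)(b'-b),\qquad D_R^{\pm}=\psi_{ab}\psi_{a'b'}\pm\psi_{ab'}\psi_{a'b}.
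$$

The MTP$_2$ condition gives $D_R^-\ge0$. The inequality of arithmetic and geometric means gives $D_R^+\le s/2$.

Grouping the four orientations of each rectangle, the contribution of $\mathbf y$ to $\langle\varphi_u,\varphi_v\rangle$ is

$$
\sum_{a,a',b,b'}(a-a')(b-b')\,\psi_{a'b}\,\psi_{ab'}=-2\sum_R\omega_RD_R^-.
$$

Next apply the identity $\operatorname{Cov}(U,V)=\frac12\mathbb E[(U-U')(V-V')]$, where $(U',V')$ is an independent copy of $(U,V)$. It gives

$$
0\le s\operatorname{Cov}(X_u,X_v\mid X_{-uv}=\mathbf y)=\frac1s\sum_R\omega_RD_R^-D_R^+\le\frac12\sum_R\omega_RD_R^-.
$$

Summing over $\mathbf y$ yields $4C_{uv}\le-\langle\varphi_u,\varphi_v\rangle$. For every $\mathbf w$ with nonnegative entries, it follows that

$$
0\le\Big\|\sum_uw_u\varphi_u\Big\|^2\le q^2\|\mathbf w\|^2-4\,\mathbf w^\intercal C\mathbf w.
$$

Since $C$ is symmetric with nonnegative entries, $\|C\|\le q^2/4$. Finally, apply this bound with $\mathbf w=(1,\ldots,1)$ to every marginal on $t+2$ coordinates, and average as in Corollary 1. ∎
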